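# How far extreme quantiles can be extrapolated under total positivity and for sums of Gamma variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small $\alpha\le 1/n$ may be if the $(1-\alpha)$-th quantile is to be estimated from $n$ independent observations, uniformly over a nonparametric class. The error must be negligible compared with the distance from the quantile to the mean. For Pólya frequency densities of any fixed finite order $k\ge2$, this is possible if and only if $\alpha=n^{-1+o(1)}$. For infinite order, it is possible if and only if $\ln(1/\alpha)=o\big((\ln n)^3/(\ln\ln n)^2\big)$. The same condition holds for the larger class of convolutions of a Normal law with any number of Gamma laws having shapes at least $1/2$ and scales of either sign. If the scales are positive, the condition becomes $\ln\ln(1/\alpha)=o(\sqrt{\ln n})$. In that case the minimax error at $\alpha=n^{-p}$, for fixed $p\ge1$, decreases like a power of $n$ whose exponent is of order $1/(p\ln^2 2p)$.

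**Key-words:** Extreme quantiles, Minimax, Total positivity, Gaussian quadratic forms.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with unknown distribution $F$. Put $L=\ln n$ and $t=\ln(1/\alpha)$, and let $q_F(t)$ be the $(1-\alpha)$-th quantile. We consider extreme quantiles, $t\ge L$.

Girard and Diebolt (1998) analysed the Exponential Tail (ET) method of Breiman, Stone and Kooperberg (1990) at $\alpha=n^{-p+o(1)}$. For the Normal, Lognormal and non-exponential Weibull laws, its relative approximation error can vanish only if $p=1$. For the Gamma law it vanishes for every $p$. This raises two questions. When is the barrier $p=1$ imposed by the data rather than by the method? And how much extrapolation remains possible if one keeps the structure of the Gamma law but gives up a parametric model?

Albert, Dutfoy and Girard (2020) refined the analysis of the ET error. De Valk (2016), de Valk and Cai (2018) and Albert et al. (2020) reached $\alpha=n^{-p}$ by assuming a log-generalized Weibull tail. Those results concern a fixed $F$ satisfying a limit relation, and their rates require a second-order condition. Sums of Gamma variables have been approximated from known moments (Lindsay, Pilla and Basak, 2000) and fitted to data (Laverny et al., 2021). We know of no earlier result on how far a sample determines their tails.

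We answer the two questions for classes defined by structure alone, with no smoothness radius, second-order parameter or bound on the number of summands. Total positivity of fixed finite order leaves the barrier $p=1$ in place for every estimator. Total positivity of infinite order removes it. For this class and for sums of Gamma variables with shapes at least $1/2$, we find the exact range of uniform consistency, which depends sharply on the signs of the scales. The results cover central Gaussian quadratic forms of unknown dimension.

Several tools are borrowed. We use minimum distance estimation (Wolfowitz, 1957) and the reduction to a modulus of continuity (Donoho and Liu, 1991). Stability of analytic continuation is a classical idea; see Demanet and Townsend (2019) for its use in extrapolation. The lower bounds match moments through Chebyshev polynomials, as in Kong and Valiant (2017), and use Markov's moment problem (Krein and Nudelman, 1977).

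## 2 Assumptions and preliminary results

The letters $c,C$ denote positive absolute constants, and $n$ is large. We consider the following classes.

**($\mathcal P_k$)** The laws with a density $f$ such that $\det[f(x_i-y_j)]_{i,j\le l}\ge0$ for all $l\le k$ and all increasing $(x_i)$, $(y_j)$. Thus $\mathcal P_2$ is the log-concave class. We put $\mathcal P_\infty=\bigcap_k\mathcal P_k$.

**($\mathcal G$)** The laws of
$$X=m+\sigma Z+\sum_j\lambda_j(Y_j-\mu_j),\qquad \mu_j\ge\tfrac12,\qquad 0<v=\sigma^2+\sum_j\mu_j\lambda_j^2<\infty. \tag{1}$$
Here $Z$ is standard Normal, $Y_j$ is Gamma with shape $\mu_j$ and unit scale, all are independent, and the sum is finite or countable. The subclass with all $\lambda_j\ge0$ is $\mathcal G_+$.

**($\mathcal E$)** The laws of nonzero finite sums $\sum\lambda_jE_j$ of independent standard exponentials. The subclass with all $\lambda_j\ge0$ is $\mathcal E_+$.

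By Schoenberg (1951), $\mathcal P_\infty$ consists of the laws (1) with all $\mu_j=1$. Hence $\mathcal P_\infty$ lies between $\mathcal E$ and $\mathcal G$, as does the class of central Gaussian quadratic forms. The nonnegative definite forms lie between $\mathcal E_+$ and $\mathcal G_+$, as do the laws of $\mathcal P_\infty$ carried by $[0,\infty)$.

Since $\mathcal P_k$, $\mathcal G$ and $\mathcal G_+$ are translation invariant, we measure quantiles from the mean $m_F$. The minimax error $\mathcal R_n(\mathcal F,t)$ is the infimum of the $\varepsilon$ for which some estimator satisfies
$$\sup_{F\in\mathcal F}P_F\big(|\hat q-q_F(t)|>\varepsilon\,(q_F(t)-m_F)\big)\le1/4 .$$
If $m_F\ge0$, this error dominates the usual relative error. Le Cam's two-point argument shows that, if $F,G\in\mathcal F$ are within $1/(4n)$ in total variation, then
$$\mathcal R_n(\mathcal F,t)\ge\frac{|q_F(t)-q_G(t)|}{(q_F(t)-m_F)+(q_G(t)-m_G)} . \tag{2}$$

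For $F\in\mathcal G$, the cumulant generating function of $X-m$ is
$$\psi(z)=\sigma^2z^2/2+\sum_j\mu_j\big[-\ln(1-\lambda_jz)-\lambda_jz\big].$$
Its first positive singularity is $R_F=1/\max_j\lambda_j^+\in[(2v)^{-1/2},\infty]$. We have
$$\frac{\psi'(z)}z=\sigma^2+\sum_j\frac{\mu_j\lambda_j^2}{1-\lambda_jz},\qquad \frac{\psi(z)}{z^2}=\int_0^1\frac{\psi'(uz)}{uz}\,u\,du. \tag{3}$$
For $0<s<R_F$, put $y_j=\lambda_js/(1-\lambda_js)>-1$ and $I(s)=s\psi'(s)-\psi(s)$. Exponential tilting by $s$ gives a law of $\mathcal G$ with scales $y_j/s$. Moreover,
$$s\psi'=\sigma^2s^2+\sum_j\frac{\mu_jy_j^2}{1+y_j},\qquad s^2\psi''=\sigma^2s^2+\sum_j\mu_jy_j^2,\qquad I=\frac{\sigma^2s^2}2+\sum_j\mu_j\big(y_j-\ln(1+y_j)\big). \tag{4}$$
The functions $\psi$, $s\psi'$ and $I$ increase from $0$ to $\infty$ on $(0,R_F)$. In $\mathcal G_+$, $\psi(s)/s^2$ is nondecreasing, so that $s\psi'\le2I$. Finally, define the Chernoff bound
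$$Q_F(t)=\inf_{0<s<R_F}\frac{\psi(s)+t}{s},\qquad\text{so that}\quad Q_F(I(s))=\psi'(s).$$

All lemmas are proved in the appendices.

**Lemma 2.1** *Let $X$ have a law in $\mathcal G$ with mean $0$ and variance $1$. Then $P(X\ge1/16)\ge2^{-8}$, $\psi(1/2)\le C$, and $P(0\le X\le h)\ge ch^4$ for $0<h\le1/16$. The same holds for $-X$.*

**Lemma 2.2** *Let $F\in\mathcal G$ be centred and let $t$ exceed an absolute constant.*

*(i) If $I(s)\le t$, $x=\psi'(s)$ and $0<h\le1/s$, then $[x-h,x]$ and $[x,x+h]$ each have probability at least $ce^{-t}(hs/t)^4$.*

*(ii) $(1-5t^{-1}\ln t)\,Q_F(t)\le Q_F(t-5\ln t)\le q_F(t)\le Q_F(t)$.*

We will map the half-plane $\Re w>0$ onto a slit plane in one of two ways:
$$\text{(S)}\quad z=\frac{Rw^2}{1+w^2}\in\mathbb C\setminus\big((-\infty,0]\cup[R,\infty)\big),\qquad\quad\text{(P)}\quad z=R(1-w^2)\in\mathbb C\setminus[R,\infty).$$
Put $\Phi(w)=(1+|w|)^4/(\Re w)^2$.

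**Lemma 2.3**

*(i) We have $|1-\lambda z|^{-1}\le\Phi(w)$ under (S) if $\lambda\le1/R$, and under (P) if $0\le\lambda\le1/R$.*

*(ii) Let $f$ be holomorphic on $\Re w>0$ with $|f|\le M\Phi$. Suppose that $|f|\le Me^{-\Lambda}$, $\Lambda>0$, on a compact arc $K\subset\{\Re\zeta\ge a>0,\ |\zeta|\le b\}$. Then, with $\eta=\frac12\min(1,a,\Re w)$,*
$$|f(w)|\le\frac{21M(1+|w|)^4}{\eta^2}\exp\left(-\frac{\Lambda\,a\,\Re w}{2(|w|+b)^2\ln(8b/\operatorname{diam}K)}\right).$$

## 3 Main results

### 3.1 Total positivity of finite order

**Theorem 1** *Fix an integer $k\ge2$ and let $t_n\ge L$. Then $\mathcal R_n(\mathcal P_k,t_n)\to0$ if and only if $t_n/L\to1$.*

On these classes, therefore, no estimator passes the barrier found for ET.

**Proof.**

**Step 1. Sufficiency.** For a log-concave law, $q_F$ is increasing and concave. Jensen's inequality gives $m_F=E\,q_F(E_1)\le q_F(1)$. Hence, for $u,t>1$,
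$$|q_F(u)-q_F(t)|\le\frac{|u-t|}{t-1}\,(q_F(t)-m_F).$$
The sample maximum is distributed as $q_F(\max_iE_i)$, and $\max_iE_i=L+O_P(1)$. It is thus uniformly consistent when $t_n/L\to1$.

**Step 2. Necessity.** Suppose that $t_n\ge pL$ along a subsequence, with $p>1$. Take $1<p'<p$ and $y_0=\sqrt{2p'}$. Choose a smooth $\omega$ equal to $y^2/2$ for $y\le y_0$, with $\omega''$ nondecreasing, larger than $1$ on $(y_0,\infty)$, and equal to $2$ on $[y_0+1,\infty)$. Let $F$ be standard Normal. Let $G$ have density $g\propto e^{-W}$, where $W(x)=L\,\omega(x/\sqrt L)$.

The total variation distance is $O(n^{-p'})$, and $m_G\to0$. On each interval $[y_1,\infty)$ with $y_1>y_0$, the ratio $2\omega(y)/y^2$ is bounded below by a number larger than $1$. Hence $q_G(t_n)\le\theta\sqrt{2t_n}$ for some fixed $\theta<1$, while $q_F(t_n)\sim\sqrt{2t_n}$. By (2), it remains to show that $G\in\mathcal P_k$.

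A smooth positive $g$ is in $\mathcal P_k$ if $\det[\partial_x^i\partial_y^jg(x-y)]_{0\le i,j<l}>0$ everywhere for all $l\le k$ (Karlin, 1968, Chapter 2). Multiplying the kernel by $a(x)b(y)$ multiplies this determinant by $(ab)^l$. So the determinant divided by $g^l$ is a polynomial in $W'',W''',\dots,W^{(2l-2)}$. It equals $\prod_{j<l}j!\,(W'')^j$ when the derivatives of order at least $3$ vanish. Here $1\le W''\le2$, and those derivatives are uniformly $O(L^{-1/2})$. The determinant is therefore positive for large $n$. □

### 3.2 Infinite order and sums of Gamma variables

Let $F_n$ be the empirical distribution function. Fix a countable subset of $\mathcal G$ that is dense for the uniform norm. Let $\hat F$ be its first element satisfying $\|\hat F-F_n\|_\infty\le\inf_{G\in\mathcal G}\|G-F_n\|_\infty+1/n$. Define $\hat F_+$ likewise from $\mathcal G_+$. Our estimators are the quantiles of $\hat F$ and $\hat F_+$. They involve no threshold.

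**Theorem 2** *Let $\mathcal E\subset\mathcal F\subset\mathcal G$, for instance $\mathcal F=\mathcal P_\infty$, and let $t_n\ge L$. Then*
$$\mathcal R_n(\mathcal F,t_n)\to0\iff t_n=o\left(\frac{(\ln n)^3}{(\ln\ln n)^2}\right).$$
*More precisely:*

*(i) Uniformly in $t\ge L^{3/2}$, $\ \mathcal R_n(\mathcal F,t)\asymp\min\{1,\ t(\ln L)^2/L^3\}$.*

*(ii) For $L\le t\le L^{3/2}$, $\ \mathcal R_n(\mathcal F,t)\le C(\ln L)/L$. For fixed $p\ge20$ and large $n$, $\ \mathcal R_n(\mathcal F,pL)\ge L^{-3}$.*

**Theorem 3** *Let $\mathcal E_+\subset\mathcal F\subset\mathcal G_+$ and $t_n\ge L$. Then*
$$\mathcal R_n(\mathcal F,t_n)\to0\iff\ln t_n=o\big(\sqrt{\ln n}\big).$$
*More precisely:*

*(i) Uniformly in $t\ge L^4$, $\ \mathcal R_n(\mathcal F,t)\asymp\min\{1,\ (\ln t)^4/L^2\}$.*

*(ii) Put $\gamma(p)=1/(p\ln^22p)$. For each fixed $p\ge1$ and all $n\ge n_0(p)$,*
$$n^{-C\gamma(p)}\le\mathcal R_n(\mathcal F,pL)\le n^{-c\gamma(p)}.$$
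*With probability at least $1-2e^{-2\sqrt n}$, the tail probability is also estimated with small relative error:*
$$\big|n^p\big(1-\hat F_+(q_F(pL))\big)-1\big|\le n^{-c\gamma(p)}.$$

Whenever these upper bounds tend to $0$, they are attained by $\hat F$ or $\hat F_+$ with probability at least $1-2e^{-2\sqrt n}$. Table 1 collects the results.

| Class | Uniform consistency if and only if | Minimax error at $\alpha=n^{-p}$, $p>1$ fixed |
|---|---|---|
| $\mathcal P_k$, $k\ge2$ fixed | $t\sim L$ | bounded away from $0$ |
| $\mathcal P_\infty$, $\mathcal G$ | $t=o(L^3/\ln^2L)$ | $O(L^{-1}\ln L)$, and at least $L^{-3}$ if $p\ge20$ |
| $\mathcal G_+$ | $\ln t=o(\sqrt L)$ | between $n^{-C\gamma(p)}$ and $n^{-c\gamma(p)}$ |

*Table 1. Ranges of extrapolation.*

The Normal law, for which ET fails when $p>1$, belongs to $\mathcal G_+$. If $X$ is Weibull, Gamma of any shape, or Lognormal, then $\ln X$ has a law in $\mathcal P_\infty$; in the first two cases this follows from the product formula for Euler's function $\Gamma$. For these three families, $\ln q_F(pL)=O(\sqrt L)$. By Theorem 2(ii), fitting $\hat F$ to the $\ln X_i$ gives a vanishing relative error for $q_F(pL)$, for every fixed $p$ and without knowing the family.

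The estimators are theoretical, and we give no algorithm for them. We also leave open the exact order of the error for $t<L^{3/2}$ in Theorem 2, and between the two ranges of Theorem 3.

### 3.3 Proof of the upper bounds

**Step 1. Reduction.** By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\|F_n-F\|_\infty\le n^{-1/4}$ with probability at least $1-2e^{-2\sqrt n}$. It therefore suffices to compare two laws $F,G\in\mathcal G$ with
$$\|F-G\|_\infty\le3n^{-1/4}. \tag{5}$$
After a common increasing affine change of variable, $F$ has mean $0$ and variance $1$. Put $\Delta=\psi_F-\psi_G$, and define $r\in(0,R_F)$ by $\psi_F(r)=L/40$.

**Lemma 3.1** *Under (5), we have $1/2\le r\le L$ and $|m_G|+|v_G-1|\le n^{-1/5}$. Moreover, $|\Delta(i\tau)|+|\Delta'(i\tau)|\le n^{-1/8}$ for $|\tau|\le r$.*

In particular, $R_F,R_G\ge1/2$.

**Step 2. Continuation to the real axis.** The next lemma carries this information almost up to the first singularity. It also locates that singularity, which is where a lower bound on the shapes is essential.

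**Lemma 3.2** *There is an absolute constant $A$ with the following property. Assume (5), $t\ge L$, and one of the following:*

- *Case S: $t\le L^3$ and $\kappa=\kappa'=A^2(\ln L)^2/L^2$;*
- *Case P: $F,G\in\mathcal G_+$, $\kappa=A^2(\ln t)^4/L^2\le1/10$ and $\kappa'=t^{-2}$.*

*For $r/2\le s<R_F$, define $\tilde s$ by $1/\tilde s=(1+\kappa)/s+\kappa'/r$. Then $\tilde s<R_G$ and $|\Delta(\tilde s)|\le1$.*

**Step 3. Comparison of quantiles.** Since $\psi_F(s)/s$ increases, Lemma 3.2 gives
$$Q_G(t)\le\frac{\psi_F(\tilde s)+1+t}{\tilde s}\le\frac{\psi_F(s)}s+(t+1)\left(\frac{1+\kappa}s+\frac{\kappa'}r\right).$$
The infimum defining $Q_F(t)$ can be restricted to $s\ge r/2$, because smaller values do worse than $s=r$. Treating $s\le r$ and $s\ge r$ separately also shows that $Q_F(t)\ge L/(40r)$. Hence
$$Q_G(t)\le\big[(1+\kappa)(1+1/t)+80\,t\kappa'/L\big]\,Q_F(t).$$
This inequality is invariant under the normalization, so it also holds with $F$ and $G$ exchanged. Now use Lemma 2.2(ii), $|m_G|\le n^{-1/5}$ and $q_F(t)\ge1/16$. We obtain
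$$\frac{|q_G(t)-q_F(t)|}{q_F(t)-m_F}\le C\,\frac{\ln t}t+C\times\begin{cases}t(\ln L)^2/L^3&\text{in Case S,}\\(\ln t)^4/L^2&\text{in Case P.}\end{cases} \tag{6}$$
For every $t\ge L$, the sample mean gives $\mathcal R_n(\mathcal G,t)\le2$. Together with (6), this proves the upper bounds in Theorems 2 and 3(i), and the sufficiency of both consistency conditions.

**Step 4. The polynomial rate.** When $t=pL$, the function $\Delta'$ can have only a limited number of poles near the saddle point. Removing them allows continuation beyond the first singularity.

**Lemma 3.3** *Assume (5) and $F,G\in\mathcal G_+$. Let $t=pL$ with $p\ge1$ fixed and $n\ge n_0(p)$. Put $x=q_F(t)$, and define $s$ by $\psi_F'(s)=x$. Then $I_F(s)\le t$ and $1/4\le s\le C\sqrt p\,L$. For an absolute constant $c_0>0$,*
$$|G(y)-F(y)|\le n^{-c_0\gamma(p)}e^{-t}\qquad\text{whenever }|y-x|\le L^{-2}.$$

Taking $y=x$ gives the statement on tail probabilities. Next put $h=n^{-c_0\gamma(p)/5}$. By Lemma 2.2(i),
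$$|F(x\pm h)-F(x)|\ge ce^{-t}(hs/t)^4>n^{-c_0\gamma(p)}e^{-t}.$$
Hence $|q_G(t)-x|\le h$, which gives the upper bound in Theorem 3(ii). □

### 3.4 Proof of the lower bounds

**Step 1. Indistinguishable pairs.** Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\delta>0$, we have $T_k(1+2\delta)\le e^{2k\sqrt\delta}$ and $T_k(1+\delta)\ge1+k^2\delta$.

**Lemma 3.4** *Let $k\ge1$ and $\delta>0$. There are two lists of equal length $D\le e^{2k\sqrt\delta}+k+3$ with the same power sums of orders $1,\dots,k$. One entry of the first list equals $1+2\delta$, and all other entries of both lists lie in $[-1,1]$.*

An affine map applied to both lists preserves the equality of power sums.

**Lemma 3.5** *Let $(\lambda_j)_{j\le D}$ and $(\lambda_j')_{j\le D}$ lie in $[-2,2]$ and have the same power sums of orders $1,\dots,k$. Let $|\beta|\ge1/2$ and $N\ge k+2$, and let $S_N$ be an independent sum of $N$ standard exponentials. Then*
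$$X=\beta S_N+\sum_j\lambda_jE_j\quad\text{and}\quad X'=\beta S_N+\sum_j\lambda'_jE_j$$
*have the same mean $m$, and their total variation distance is at most*
$$C(D+N\beta^2)\left(\frac{16k}{(N-2)\beta^2}\right)^{k/3}.$$

Each choice of parameters below makes this distance $o(1/n)$, so that (2) applies. We write $q,q'$ for the quantiles of $X,X'$ at level $t$.

**Step 2. Theorem 2.** Map the lists of Lemma 3.4 by $x\mapsto(x-1)/2$, and take $\beta\le-1$. Then $X'\le0$, so $q'\le0$. Also $X=\delta E_1-U$ with $U\ge0$ independent of $E_1$. For $x\ge0$,
$$P(X>x)=e^{-x/\delta}\,Ee^{-U/\delta}\ge e^{-x/\delta}(1+|\beta|/\delta)^{-(N+D)}.$$
Consequently,
$$\delta\big[t-(N+D)\ln(1+|\beta|/\delta)\big]\le q\le\delta t,$$
provided that the bracket is positive. Furthermore, $-m\le N|\beta|+D$.

For (i), take $k=\lceil6L\rceil$, $N=100k$, $\beta=-1$ and $\sqrt\delta=(\ln k)/(2k)$. Then $D\le2k+3$, and $q\ge\delta t/2$ for $t\ge L^{3/2}$. By (2), $\mathcal R_n\ge c\,\delta t/(\delta t+L)$. This is the required bound, since $\delta\asymp(\ln L/L)^2$.

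For (ii), take $k=\lceil3L/\ln L\rceil$, $N=k+2$, $\beta=-L$ and $\delta=k^{-2}$. Then $D\le k+11$ and $(N+D)\ln(1+L/\delta)\le19L$. For fixed $p\ge20$, we get $q\ge\delta L$ and $\mathcal R_n\ge ck^{-3}\ge L^{-3}$.

**Step 3. Theorem 3(i).** Put $t_1=\min(t,e^{\sqrt L})\ge L^4$, and take
$$k=\lceil100L/\ln t_1\rceil,\qquad N=\lceil t_1^{1/3}\rceil,\qquad\beta=1,\qquad\sqrt\delta=(\ln t_1)/(6k).$$
Then $k\le t_1^{1/4}$, $D\le2t_1^{1/3}$ and $16k/(N-2)\le t_1^{-1/15}$. Also $\delta\le1$ and $\delta\asymp(\ln t_1)^4/L^2$.

Map the lists by $x\mapsto(1+x)/2$. Since $X\ge(1+\delta)E_1$, we have $q\ge(1+\delta)t$. The variables $X'$ and $X/2$ are dominated by a sum of $N+D$ standard exponentials. Chernoff's bound at $s=1-1/t$ thus gives $q\le4t$ and
$$q'\le t+Ct^{1/3}\ln t\le(1+\delta/2)t,$$
where we used $\delta t\ge t^{1/2}$. Hence $\mathcal R_n\ge c\delta$. Steps 2 and 3 also prove the necessity of both consistency conditions.

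**Step 4. Theorem 3(ii).** Two exponential laws with scales $1$ and $1+n^{-2}$ give $\mathcal R_n\ge n^{-3}$. We may therefore assume that $p$ exceeds a large absolute constant. Take
$$k=\lceil24L/\ln p\rceil,\qquad N=\lceil\sqrt p\,L\rceil\le t/8,\qquad\sqrt\delta=128k/t\le1 .$$
Let $2\lambda_j-1$ run over the roots of $T_k$, and $2\lambda_j'-1$ over those of $T_k-1$, with multiplicity. All these scales lie in $[0,1]$, and their power sums agree up to order $k-1$. Put
$$U=\tfrac12S_N+\sum_{j=1}^k\lambda_jE_j,\qquad X=(1+\delta)E_0+U,$$
and define $U',X'$ likewise. Lemma 3.5 applies with $k-1$ in place of $k$, and $64k/(N-2)\le p^{-1/4}$.

For $\lambda>1$, let $M(\lambda)=Ee^{U/\lambda}$ and $M'(\lambda)=Ee^{U'/\lambda}$. With the same constant $b_k$ in both,
$$M(\lambda)=\frac{b_k\lambda^k(1-1/(2\lambda))^{-N}}{T_k(2\lambda-1)},\qquad M'(\lambda)=\frac{b_k\lambda^k(1-1/(2\lambda))^{-N}}{T_k(2\lambda-1)-1}.$$
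Write $\ell_0=1+\delta$, $\ell_1=1+\delta/2$ and $T=T_k(1+2\delta)$. Note that $T\to\infty$. Both $M(\ell_1)/M(\ell_0)$ and $M'(\ell_1)/M'(\ell_0)$ are at most $Te^{N\delta/2}$.

Since $P(X>x)=E\min(1,e^{(U-x)/\ell_0})$, we have
$$0\le M(\ell_0)e^{-x/\ell_0}-P(X>x)\le M(\ell_1)e^{-x/\ell_1}.$$
For $x\ge t$, the ratio of the right-hand side to $M(\ell_0)e^{-x/\ell_0}$ is at most
$$Te^{N\delta/2-t\delta/8}\le Te^{-8k\sqrt\delta}\le T^{-3}.$$
As $q\ge t$, it follows that $q=\ell_0\big(t+\ln M(\ell_0)+O(T^{-3})\big)$, and similarly for $q'$. Therefore
$$q'-q=\ell_0\ln\frac T{T-1}+O(T^{-3})\ge\frac1{2T}.$$
Finally, $\ln T\le256k^2/t\le C\gamma(p)L$ and $q,q'\le Ct$. The bound follows from (2). □

## Appendices

### Proof of Lemma 2.1

Since $\lambda_j^2\le2$, formula (3) gives $\psi(\pm1/2)\le C$. Also $EX^4=3+6\sum\mu_j\lambda_j^4\le15$. By Hölder's inequality $E|X|\ge1/4$, so
$$1/8\le EX^+\le1/16+P(X\ge1/16)^{1/2}.$$
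This proves the first claim, and $-X$ is treated in the same way.

Recall the Poincaré inequalities $\operatorname{Var}g(Z)\le Eg'(Z)^2$ and $\operatorname{Var}g(Y_j)\le E[Y_jg'(Y_j)^2]$. By the Efron–Stein inequality, they give $\operatorname{Var}\chi(X)\le E[\chi'(X)^2V]$ for Lipschitz $\chi$, where $V=\sigma^2+\sum\lambda_j^2Y_j$. Here $EV^2=1+\sum\mu_j\lambda_j^4\le3$. With $\chi(x)=\min(x^+/h,1)$,
$$2^{-16}\le P(X\le0)P(X\ge h)\le\operatorname{Var}\chi(X)\le h^{-2}\big(3P(0\le X\le h)\big)^{1/2}.\qquad\square$$

### Proof of Lemma 2.2

(i) Use $y-\ln(1+y)\ge y^2/(2(1+y^+))$ in (4). Since $\mu_j\ge1/2$, we get $1+y_j\le6t$, and then $s^2\psi''(s)\le12t^2$. By Lemma 2.1, the tilted law gives each interval mass at least $c(hs/t)^4$. On these intervals, the density of $F$ with respect to the tilted law is $e^{-I(s)-s(X-x)}\ge e^{-t-1}$.

(ii) The last inequality is Chernoff's, and the first follows from $\psi\ge0$. For the middle one, let $I(s)=t-5\ln t$. Apply (i) at this level with $h=1/s$. It gives $P(X\ge\psi'(s))\ge cte^{-t}>e^{-t}$. □

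### Proof of Lemma 2.3

(i) For $b_0,b_1\ge0$, multiplying by $\bar w/|w|$ and taking real parts gives
$$|b_0+b_1w^2|\ge(b_0+b_1|w|^2)\,\Re w/|w|.$$
Under (S), $1-\lambda z=(1+(1-\lambda R)w^2)/(1+w^2)$. Under (P), $1-\lambda z=(1-\lambda R)+\lambda Rw^2$. Both claims follow.

(ii) The function $f_1(\xi)=\eta^2f(\xi+\eta)/(21M(1+\xi)^4)$ has modulus at most $1$ on $\Re\xi>0$, and at most $e^{-\Lambda}$ on $K_1=K-\eta$. Let $\nu$ be the logarithmic equilibrium measure of $K_1$, and put
$$U(\xi)=\int\ln\left|\frac{\xi+\bar\zeta}{\xi-\zeta}\right|\nu(d\zeta).$$
A continuum has capacity at least a quarter of its diameter. By Frostman's theorem, $-\int\ln|\xi-\zeta|\,\nu(d\zeta)\le\ln(4/\operatorname{diam}K)$ everywhere (see Ransford, 1995, for both facts). So $U$ and its upper limit are at most $B=\ln(8b/\operatorname{diam}K)$ on $K_1$.

Moreover, $U$ is harmonic off $K_1$ and vanishes on the imaginary axis and at infinity. The maximum principle yields $\ln|f_1|\le-\Lambda U/B$. Finally,
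$$\ln\left|\frac{\xi+\bar\zeta}{\xi-\zeta}\right|=-\frac12\ln\left(1-\frac{4\,\Re\xi\,\Re\zeta}{|\xi+\bar\zeta|^2}\right)\ge\frac{2\,\Re\xi\,\Re\zeta}{|\xi+\bar\zeta|^2}.$$
Take $\xi=w-\eta$, and use $\Re\xi\ge\Re w/2$ and $\Re\zeta\ge a/2$. □

### Proof of Lemma 3.1

Lemma 2.1 gives $\psi_F(1/2)\le C$ and $e^{\psi_F(r)}\ge2^{-8}e^{r/16}$. Hence $1/2\le r\le L$.

By (5) and Chebyshev's inequality, $G$ gives mass less than $2^{-8}$ to $\{|x|>32\}$. Lemma 2.1, applied to $G$ standardized, then shows that $|m_G|+\sqrt{v_G}/16\le32$. Both laws thus have tails bounded by $Ce^{-c|x|}$. Together with (5), this gives
$$\int(1+|x|)\,|F-G|(x)\,dx\le Cn^{-1/4}L^2 .$$
The bounds on $m_G$ and $v_G$ follow by integration by parts. For the same reason, the moment generating functions $\phi_F,\phi_G$, and their first derivatives, differ by at most $Cn^{-1/4}L^3$ on $i[-r,r]$.

Comparing derivatives shows that $\frac12\ln(1+u^2)\le2[-\ln(1-u)-u]$ for all $u<1$. Hence, for $|\tau|\le r$,
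$$|\phi_F(i\tau)|\ge e^{-2\psi_F(|\tau|)}\ge n^{-1/20}.$$
Since $\Delta'=\phi_F'/\phi_F-\phi_G'/\phi_G+m_G$ and $|\phi_F'(i\tau)|\le1$, we obtain $|\Delta'(i\tau)|\le Cn^{-3/20}L^3$. Integrating from $0$ bounds $\Delta$. □

### Proof of Lemma 3.2

Put
$$R=\min(R_F,R_G,2r/\kappa'),\qquad r'=\min(r,R),\qquad d=(\kappa+\kappa'R/r)/20,\qquad s_0=R(1-d).$$
Then $1/2\le R\le t^4$ and $t^{-2}\le d\le1/9$. Let $\Omega$ be the union of the segment $[r'/4,s_0]$ and the disc $|z-s_0|\le Rd/2$.

**(a) If $A$ is large enough, then $|\Delta|\le t^{-10}$ on $\Omega$.**

Apply Lemma 2.3 to $f(w)=\Delta(z)/z^2$, with the map (S) or (P) according to the case. Let $K$ be the preimage of $i[r'/2,r']$. By (3), Lemma 2.3(i) and Lemma 3.1, we can take $M=3$ and $\Lambda=L/10$.

*Case S.* Put $u=\sqrt{r'/R}\le1$. On $K$, we have $|\zeta|^4=\tau^2/(R^2+\tau^2)$ and $\pi/4\le\arg\zeta\le3\pi/8$. So $a$, $b$ and $\operatorname{diam}K$ are all of order $u$. For $z\in\Omega$, we have $|\arg w|\le\pi/6$ and $u/2\le|w|\le\sqrt{2/d}$. The exponent in Lemma 2.3 therefore has absolute value at least
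$$cLu/|w|\ge cL\sqrt{dr'/R}\ge cL\sqrt\kappa\ge cA\ln t .$$
We used $dr'/R\ge\kappa/20$, which holds both when $r'=R$ and when $r'=r$.

*Case P.* On $K$, we have $\zeta=\sqrt{1-i\tau/R}$. So we can take $a=1$ and $b=2$, and $\operatorname{diam}K\ge cr'/R\ge ct^{-4}$. For $z\in\Omega$, we have $|\arg w|\le\pi/12$ and $\sqrt{d/2}\le|w|\le1$. The exponent has absolute value at least $cL\sqrt\kappa/\ln t=cA\ln t$.

In both cases the remaining factors, including $|z|^2$, are at most $t^C$, with $C$ independent of $A$. This proves (a).

**(b) If $R=R_G$, then $R_F<R(1+3d)$.**

Suppose not. For even $k\ge4$,
$$\frac{\psi^{(k)}(s_0)}{(k-1)!}=\sum_j\mu_j\left(\frac{\lambda_j}{1-\lambda_js_0}\right)^k .$$
For $G$, the scale $1/R$ alone contributes at least $\frac12(dR)^{-k}$. For $F$, every $j$ satisfies $1-\lambda_js_0\ge d$ and $|\lambda_j|/(1-\lambda_js_0)\le1/(4dR)$. The sum for $F$ is thus at most
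$$d^{-2}(4dR)^{2-k}=16R^24^{-k}(dR)^{-k}.$$
Choose the least even $k\ge4$ with $2^k\ge8R$. Then $2^k\le32t^4$ and $|\Delta^{(k)}(s_0)|/(k-1)!\ge\frac14(dR)^{-k}$. But (a) and Cauchy's inequality bound the same quantity by $k2^kt^{-10}(dR)^{-k}$, a contradiction.

**(c) Conclusion.**

If $R=2r/\kappa'$, then $R/\tilde s\ge2$. Otherwise (b) gives $R/s\ge1-3d$, and so
$$R/\tilde s\ge(1+\kappa)(1-3d)+\kappa'R/r\ge1+16d .$$
In both cases $\tilde s\le s_0<R_G$. Since also $\tilde s\ge r/4$, the point $\tilde s$ lies in $\Omega$, and (a) applies. □

### Proof of Lemma 3.3

Write $\gamma=\gamma(p)$. Define $s_1<\min(R_F,R_G)$ by $s_1\max(\psi_F'(s_1),\psi_G'(s_1))=4t$. By (3), $s_1\ge1/4$. Since $\psi_F(s_1)\le4t$ and $\psi_F(s)/s^2$ is nondecreasing, $s_1\le Cr\sqrt p$.

**(a) For every $s\in[1/4,s_1]$, we have $|\Delta'|+|\Delta|\le n^{-c\gamma}$ on**
$$\Omega_s=[0,s]\cup\{s+ue^{\pm i\pi/3}:0\le u\le s\}.$$

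Let $R=s(1+\theta)$, with $0<\theta<1$ to be chosen, and use the map (P). Let $(a_j)_{j\in J}$ list the numbers $1/\lambda_j$, for both laws, that lie in $(s,R)$. For these, $y_j=s/(a_j-s)>1/\theta$. Since $\mu_j\ge1/2$ and $s\le s_1$, formula (4) gives
$$\sum_{j\in J}y_j\le32t. \tag{7}$$
Put $w_j=\sqrt{1-a_j/R}$ and
$$B(w)=\prod_{j\in J}\frac{w-w_j}{w+w_j},\qquad f(w)=B(w)\,\frac{\Delta'(z)}z .$$
For $j\in J$, we have $1-\lambda_jz=\lambda_jR(w^2-w_j^2)$ with $\lambda_jR>1$. Hence
$$\frac{|B(w)|}{|1-\lambda_jz|}\le|w+w_j|^{-2}\le\Phi(w).$$
The other terms of (3) are covered by Lemma 2.3(i). So $f$ is holomorphic on $\Re w>0$, and $|f|\le3\Phi$.

Take for $K$ the preimage of $i[r'/2,r']$, where $r'=\min(r,R)$. We can again use $M=3$, $\Lambda=L/10$, $a=1$ and $b=2$. Now $\operatorname{diam}K\ge c/\sqrt p$.

For $z\in\Omega_s$ and real $e>s$, we have
$$|\arg(e-z)|\le2\pi/3,\qquad|e-z|\ge\tfrac12(e-s+|z-s|).$$
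With $e=R$, this gives $\Re w\ge\sqrt\theta/4$; also $|w|^2\le2$. Lemma 2.3 yields
$$|f(w)|\le C\theta^{-1}\exp\big(-cL\sqrt\theta/\ln2p\big).$$
With $e=a_j$, it gives
$$\left|\frac{w+w_j}{w-w_j}\right|=\frac{R|w+w_j|^2}{|a_j-z|}\le\frac{4(2\theta s+|z-s|)}{a_j-s+|z-s|}\le8\theta y_j .$$
By (7), $1/|B(w)|\le e^{256\,\theta pL}$. Choose $\sqrt\theta=c_1/(p\ln2p)$, with $c_1$ a small absolute constant. The product of the two bounds is then at most $C\theta^{-1}n^{-c\gamma}$. This bounds $\Delta'$, and integration along $\Omega_s$ bounds $\Delta$. Powers of $L$ are absorbed by decreasing $c$.

**(b) The saddle point.**

Applying (a) at $s_1$ gives $s_1\psi_F'(s_1)\ge3t$. From now on, let $s$ solve $\psi_F'(s)=x$. By Lemma 2.2(ii), $t-5\ln t\le I_F(s)\le t$. Hence $s\ge1/4$ and $t/2\le sx\le2t$. In particular $s<s_1$, so (a) applies at $s$.

**(c) Inversion.**

For $H\in\{F,G\}$ and $|y-x|\le L^{-2}$, put $e_H(z)=\psi_H(z)-z(y-m_H)$. Then
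$$1-H(y)=\frac1{2\pi i}\int_{s-i\infty}^{s+i\infty}e^{e_H(z)}\,\frac{dz}z, \tag{8}$$
as a principal value.

Let $\pi/3\le|\varphi|\le\pi/2$ and $g=\cos\varphi$. For $\xi=\rho e^{i\varphi}$,
$$\frac{d}{d\rho}\,\Re[-\ln(1-\xi)-\xi]=-\frac{\rho(1-2g^2)+g\rho^2}{1-2g\rho+\rho^2}\le-\frac{g\rho}{1+\rho}.$$
Take $z=s+ue^{i\varphi}$ and $\rho_j=uy_j/s$. Integrating and summing gives
$$\Re\big[\psi_H(z)-\psi_H(s)-(z-s)\psi_H'(s)\big]\le-\frac g2\left[\sigma^2u^2+\sum_j\frac{\mu_j\rho_j^2}{1+\rho_j}\right].$$
The right-hand side is nonpositive. By (4), it is at most $-\frac12gu\,\psi_H'(s)$ when $u\ge s$.

By (a), (b) and Lemma 3.1, we have $|\psi_H'(s)-y+m_H|\le2L^{-2}$ and $e_H(s)=-I_F(s)+o(1)$. Since $x\ge1/16$, it follows that
$$\Re\,e_H(z)\le-t+6\ln t-\tfrac14\,gux\,\mathbf 1_{\{u\ge s\}} .$$
By Jordan's lemma, the contour in (8) can therefore be replaced by the two rays $\varphi=\pm\pi/3$.

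The parts with $u\ge s$ contribute at most $Ct^6e^{-t}e^{-t/16}$, because $sx\ge t/2$. On the parts with $u\le s$, (a) gives
$$|e_F-e_G|=|\Delta(z)-zm_G|\le n^{-c\gamma}.$$
There the two integrals differ by at most $Ct^6e^{-t}n^{-c\gamma}$. Adding the two contributions proves the lemma. □

### Proof of Lemma 3.4

Put $x_0=1+2\delta$ and $\xi_j=\cos(j\pi/k)$ for $0\le j\le k$. For every polynomial $P$ of degree at most $k$, Lagrange interpolation gives $P(x_0)=\sum_jl_jP(\xi_j)$, with $\sum_jl_j=1$. The sign of $l_j$ is $(-1)^j=T_k(\xi_j)$, so $\sum_j|l_j|=T_k(x_0)$. Thus
$$P(x_0)-P(1)=\int_{-1}^1\Xi\,P',\qquad\Xi=-\sum_jl_j\mathbf 1_{[\xi_j,1)}.$$
The step function $\Xi$ has at most $k+1$ jumps and total variation at most $2T_k(x_0)$.

We replace its fractional part by an indicator, using Markov's argument. Consider the measurable $\chi:[-1,1]\to[0,1]$ having the same moments of orders $0,\dots,k-1$ as $\Xi-\lfloor\Xi\rfloor$. Among them, choose one maximizing the moment of order $k$. Its moment vector lies on the boundary of the compact convex set of all moment vectors of $[0,1]$-valued functions.

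A supporting hyperplane provides a nonzero polynomial $P_0$ of degree at most $k$ such that $\chi$ maximizes $\int\chi P_0$. Hence $\chi$ is almost everywhere the indicator of $\{P_0>0\}\cap[-1,1]$, which has at most $k+2$ jumps.

The step function $\Xi_1=\lfloor\Xi\rfloor+\chi$ is integer-valued, with total variation at most $2T_k(x_0)+2k+3$. It satisfies $\int\Xi_1P'=\int\Xi P'$. Integration by parts gives
$$P(x_0)-P(1)=\sum_i\big(P(b_i)-P(a_i)\big),$$
with at most $T_k(x_0)+k+2$ pairs $a_i,b_i\in[-1,1]$ that do not depend on $P$. The required lists are $(x_0,a_1,a_2,\dots)$ and $(1,b_1,b_2,\dots)$. □

### Proof of Lemma 3.5

For $|\tau|\le1/4$, the logarithms of $\prod(1-i\lambda_j\tau)^{-1}$ and $\prod(1-i\lambda_j'\tau)^{-1}$ have nonpositive real parts. Their series agree up to order $k$, so they differ by at most $2D(2|\tau|)^k$. For $|\tau|>1/4$, the products differ by at most $2$. The characteristic functions of $X$ and $X'$ thus differ by at most
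$$2D(4|\tau|)^k(1+\beta^2\tau^2)^{-N/2}\le\frac{2D\epsilon}{1+\beta^2\tau^2},\qquad\epsilon=\left(\frac{16k}{(N-2)\beta^2}\right)^{k/2},$$
where we used Bernoulli's inequality. By Fourier inversion, the densities differ by at most $2D\epsilon$.

Both variances are at most $4D+N\beta^2$. Integrate the density bound over $|x-m|\le\epsilon^{-1/3}$, and use Chebyshev's inequality outside this interval. The total variation distance is at most $C(D+N\beta^2)\epsilon^{2/3}$. □
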